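# Stationary Points of the Scaled Generalized Minimax Concave Model beyond Overall Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled generalized minimax concave (sGMC) model debiases LASSO with a nonconvex penalty, whose strength $\rho$ is kept below $1$ so that the cost function stays convex. We ask what is lost when this restriction is dropped. Continuity of the regularization path is lost at $\rho=1$, and global minimization is NP-hard for every rational $\rho>1$. Statistical accuracy, however, survives at every stationary point and for every sensing matrix. Under white Gaussian noise of level $\sigma$, the prediction risk of the worst stationary point is at most the LASSO risk at noise level $(1+\rho)\sigma$, maximized over the scale of the signal. If $1+\rho$ is replaced by any $c\ge1$, the best constant in this comparison is exactly $1/\min\{1,(c-\rho)_+\}^2$. For arbitrary noise, a deterministic comparison holds if and only if $\rho<R(c)$, where $R(c)=c$ for $c\le3$ and $R(c)=(c-1)(1+\sqrt{1+c})^2/(2c)$ for $c\ge3$.

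## 1 Introduction

Many tasks in signal processing and statistics call for a sparse vector that explains measurements $y\in\mathbb R^m$ taken through a sensing matrix $A\in\mathbb R^{m\times n}$. The standard tool is LASSO [2], which minimizes
$$J_{\rm LA}(x):=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\qquad\lambda>0. \tag{1}$$
LASSO shrinks large coefficients along with small ones. Selesnick's generalized minimax concave (GMC) penalty [3] reduces this bias by subtracting a smoothed copy of the $\ell_1$-norm. When the smoothing metric is a multiple of $A^\top A$, one obtains the sGMC cost function
$$J_\rho(x):=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1-\min_{z\in\mathbb R^n}\Big(\lambda\|z\|_1+\frac\rho2\|A(x-z)\|^2\Big), \tag{2}$$
which is convex for $\rho\le1$. Zhang and Yamada [1] proved that, for $\rho<1$:

(a) the solution set is bounded and has the geometry of a LASSO solution set;

(b) the min-norm solution is continuous and piecewise linear in $(y,\lambda)$;

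(c) under suitable conditions, an extension of least angle regression computes this solution map.

They exclude the endpoint $\rho=1$, where their bound on the solutions diverges. The GMC literature avoids $\rho>1$ by design, because local minimizers then appear. Yet both (2) and the optimality condition of [1] make sense for every $\rho>0$. This suggests a question: **what does overall convexity protect, and how bad can a stationary point be without it?**

We show that it protects tractability, but that it is not needed for statistical guarantees. For every $\rho$, all stationary points inherit error bounds from a LASSO problem with amplified noise, and we determine exactly how much amplification is needed.

### 1.1 Our Contributions

1. We describe what changes at the boundary (Theorem 1). At $\rho=1$ the dual problem becomes a hybrid of LASSO and the Dantzig selector, and the path becomes discontinuous. Beyond it, the model is NP-hard.
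2. Under Gaussian noise, we find the optimal constant comparing the risk of the worst stationary point with the worst-case LASSO risk, for every $\rho$ and every amplification factor $c\ge1$ (Theorem 2). Nothing is assumed about $A$, $\lambda$ or the signal.
3. Under arbitrary noise, we find the exact range of $(\rho,c)$ in which a comparison holds, both for stationary points and for global minimizers (Theorem 3). The standard slow and fast LASSO bounds follow for all stationary points (Corollary 2).

### 1.2 Related Works

Extensions of the GMC model such as [4], [5] impose overall convexity. The closest statistical result is due to Liu, Molstad and Chi [6], who bound the error of the convex GMC estimator under a restricted eigenvalue condition involving the steering matrix. Theorems 2 and 3 need neither convexity nor an eigenvalue condition. To our knowledge they are new even for $\rho\le1$.

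For separable penalties such as SCAD and MC, Loh and Wainwright [7] proved that all stationary points are accurate. They require a side constraint on the size of $x$, and restricted strong convexity that outweighs the concavity of the penalty. Zhang and Zhang [8] treat global and sparse local minimizers, and Feng and Zhang [9] treat local solutions reached from the origin or from a LASSO solution. Some such restriction is unavoidable for those penalties (Remark 2). The sGMC model needs none of them.

Several ingredients are borrowed. Step 1 of Sec. 6 is the formula of Oymak and Hassibi [10] for the worst-case risk of proximal denoising, and Step 2 uses the Sudakov–Fernique inequality. Corollary 2 uses the usual cone argument [11]. The example in Sec. 7.3 realizes equality in a finite system of convexity inequalities, as in performance estimation [12]. Hardness for separable concave penalties was proved in [13]. Our reduction embeds the classical link between partitioning and norm maximization [14] in (2).

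### 1.3 Paper Organization

Sec. 2 fixes notation, and Sec. 3 studies the model at and beyond $\rho=1$. Sec. 4 and Sec. 5 state the two comparison theorems, which are proved in Sec. 6 and Sec. 7. Sec. 8 concludes. The appendices contain known facts and the proof of Theorem 1.

## 2 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $P_C$ for the projection onto a closed convex set $C$, and $t_+:=\max\{t,0\}$. We set $1/0:=+\infty$. Throughout, $\rho>0$ and
$$K:=\{q\in\mathbb R^m:\|A^\top q\|_\infty\le\lambda\}.$$
Thus $A^\top q\in\lambda\partial\|\cdot\|_1(x)$ if and only if $q\in K$ and $\langle q,Ax\rangle=\lambda\|x\|_1$.

Errors are measured from a reference vector $\bar x\in\mathbb R^n$. We put
$$w:=y-A\bar x,\qquad h(x):=A(x-\bar x),\qquad L(x):=\lambda\|x\|_1-\lambda\|\bar x\|_1,$$
and $\operatorname{gap}(q):=\lambda\|\bar x\|_1-\langle q,A\bar x\rangle$. For $q\in K$ and every $x$,
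$$\operatorname{gap}(q)\ge0,\qquad L(x)\ge\langle q,h(x)\rangle-\operatorname{gap}(q). \tag{3}$$

## 3 The Model at and beyond the Convexity Boundary

### 3.1 The Optimality Condition

A vector $z$ attains the inner minimum in (2) exactly when $\rho z$ solves LASSO with data $\rho Ax$. By Fact 1 (Appendix A),
$$\eta(x):=\rho A(x-z)=P_K(\rho Ax),\qquad\|\eta(x)-\eta(x')\|\le\rho\|A(x-x')\|. \tag{4}$$
The inner minimum is convex in $x$, and freezing $z$ gives a smooth majorant that touches it at $x$. It is therefore differentiable, with gradient $A^\top\eta(x)$.

**Definition 1.** A vector $x$ is a *stationary point* of $J_\rho$ if, for some $z$, the vectors $\eta:=\rho A(x-z)$ and $\theta:=y-Ax+\eta$ satisfy
$$A^\top\theta\in\lambda\partial\|\cdot\|_1(x),\qquad A^\top\eta\in\lambda\partial\|\cdot\|_1(z). \tag{OPT}$$

This is the condition of [1, Lemma 1] with its auxiliary parameter set to zero. Every local minimizer is stationary. For $\rho\le1$, the stationary points are the global minimizers.

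**Lemma 1.** Let $(x,z)$ satisfy (OPT). Put $h:=h(x)$ and $g:=h(z)=h-\eta/\rho$. Then
$$L(x)\le\langle w,h\rangle+\langle\eta,h\rangle-\|h\|^2, \tag{5}$$
$$\langle\eta,h\rangle\le\langle w,\eta\rangle, \tag{6}$$
$$L(z)\le L(x)-\|\eta\|^2/\rho,\qquad L(z)\le\langle\eta,g\rangle. \tag{7}$$

*Proof.* We have $\theta=w-h+\eta$. The subgradient inequality at $x$, tested at $\bar x$, is (5). The subgradient inequality at $z$, tested at $x$ and at $\bar x$, gives (7). Monotonicity of the subdifferential gives $\langle\theta-\eta,A(x-z)\rangle\ge0$, which is (6). ∎

Inequality (6) is where the scaled model is special: it holds because $\eta$ is parallel to $A(x-z)$.

### 3.2 Boundedness, Discontinuity and Hardness

**Theorem 1.**

(a) For every $\rho>0$, $J_\rho$ has a global minimizer. Every stationary point satisfies $\lambda\|x\|_1\le\kappa\|y\|^2$, where $\kappa=1/(4(1-\rho))$ if $\rho\le1/2$ and $\kappa=\rho$ otherwise.

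(b) Let $\rho=1$. Then $(x,z)$ satisfies (OPT) if and only if $z$ solves
$$\text{minimize }\ \tfrac12\|Az\|^2+\lambda\|z\|_1\quad\text{subject to }\ \|A^\top(y-Az)\|_\infty\le\lambda \tag{8}$$
and $x$ is a Lagrange multiplier of the constraint.

(c) If $\rho\ge1$ and $A^\top y\ne0$, there is no continuous path $\lambda\mapsto x(\lambda)$ of local minimizers on $(0,\infty)$.

(d) For each fixed rational $\rho>1$, it is NP-hard to decide, from rational data, whether $\min J_\rho$ is at most a given number.

**Remark 1** (Consequences of Theorem 1). Part (a) improves the constant $1/(2(1-\rho))$ of [1, Thm. 1(c)] and removes its pole. Under the constraint in (8), minimizing $\|Az\|$ alone gives the LASSO fit, and minimizing $\|z\|_1$ alone gives the Dantzig selector [15]. The endpoint model adds the two objectives.

The proof is in Appendix B.

## 4 Risk Analysis under Gaussian Noise

By Theorem 1(d), one should expect only a stationary point from an algorithm when $\rho>1$. We therefore let an adversary choose the stationary point after seeing the noise. For $y=A\bar x+w$ with $w\sim N(0,\sigma^2I_m)$, define
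$$\mathcal R_\rho(\bar x,\sigma):=\mathbb E\max\{\|A(x-\bar x)\|^2:x\text{ is a stationary point of }J_\rho\}.$$
The stationary set has a closed graph in $y$ and is locally bounded by Theorem 1(a). Hence the maximum exists and is measurable.

Let $\mathcal R_{\rm LA}(\bar x,\sigma)$ be the same risk for LASSO, with the same $\lambda$, and let
$$\mathcal R^\star_{\rm LA}(\bar x,\sigma):=\sup_{t>0}\mathcal R_{\rm LA}(t\bar x,\sigma).$$

**Theorem 2.** Let $\rho>0$ and $c\ge1$. The smallest constant $C$ such that
$$\mathcal R_\rho(\bar x,\sigma)\le C\,\mathcal R^\star_{\rm LA}(\bar x,c\sigma) \tag{9}$$
holds for all $m,n,A,\lambda,\bar x,\sigma$ is
$$C=\frac1{\min\{1,(c-\rho)_+\}^2}.$$
In particular, a finite constant exists if and only if $c>\rho$, and $C=1$ if and only if $c\ge1+\rho$.

Taking suprema in (9) gives the following.

**Corollary 1.** Let $\mathcal X\subset\mathbb R^n$ be closed under positive scaling, for example the set of $k$-sparse vectors. For all $A,\lambda,\rho,\sigma$,
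$$\sup_{\bar x\in\mathcal X}\mathcal R_\rho(\bar x,\sigma)\le\sup_{\bar x\in\mathcal X}\mathcal R_{\rm LA}\big(\bar x,(1+\rho)\sigma\big).$$

**Remark 2** (Discussion about Theorem 2).

1. At equal noise levels, the worst-case price of debiasing is exactly $(1-\rho)^{-2}$ for $\rho<1$. The pole at $\rho=1$ disappears for every $c>1$. On the whole convex range $\rho\le1$, doubling the noise gives the constant $1$.
2. No such theorem holds for the MC or SCAD penalty, however weak its concavity. Suppose that $A$ has full row rank and that $A\nu=0$ for a vector $\nu$ without zero entries. For large $t$, these penalties are constant near $A^\dagger y+t\nu$, so this vector is a local minimizer with squared prediction error $\|w\|^2$. The worst-stationary-point risk is thus at least $m\sigma^2$ for every $\lambda$, whereas $\mathcal R^\star_{\rm LA}(0,c\sigma)\to0$ as $\lambda\to\infty$.

**Remark 3** (Proof sketch of Theorem 2). Inequality (5) differs from its LASSO counterpart by the term $\langle\eta,h\rangle$. This term can be as large as $\rho\|h\|^2$, which cancels the curvature once $\rho\ge1$. Inequality (6) trades it for the noise term $\langle w,\eta\rangle$. Since $\eta$ is a fixed $\rho$-Lipschitz function of the fit, Gaussian comparison bounds that term by $\rho$ further copies of the noise.

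## 5 Error Analysis under Arbitrary Noise

Now let $w$ be arbitrary. We measure the difficulty of LASSO by the amount by which $\bar x$ fails to be optimal for the data $A\bar x+w$:
$$\Delta(w):=J_{\rm LA}(\bar x)-\min J_{\rm LA}=\max_x\big\{\langle w,h(x)\rangle-L(x)-\tfrac12\|h(x)\|^2\big\}. \tag{10}$$
The function $\Delta$ is convex and nonnegative. Every LASSO solution satisfies $\|h(x)\|^2\le2\Delta(w)$, and the standard LASSO error bounds can be obtained by estimating $\Delta$.

**Definition 2.** A factor $c\ge1$ is *admissible* for a class of points if there is a finite $C=C(\rho,c)$ such that
$$\|A(x-\bar x)\|^2\le C\,[\Delta(cw)+\Delta(-cw)]$$
for all $m,n,A,y,\lambda,\bar x$ and all $x$ in the class.

**Theorem 3.** Let $\rho>0$ and $c\ge1$.

(a) For $c=1+2\rho$, every stationary point satisfies
$$\|A(x-\bar x)\|^2\le2\Delta(cw)+\Delta(-cw).$$

(b) The factor $c$ is admissible for stationary points if and only if
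$$\rho<R(c):=\begin{cases}c,&1\le c\le3,\\[4pt]\dfrac{(c-1)(1+\sqrt{1+c})^2}{2c},&c\ge3.\end{cases}$$
If $\rho\ge R(c)$, admissibility fails already for strict local minimizers with $m=n=3$.

(c) The factor $c$ is admissible for global minimizers if and only if $\rho<c^2$.

**Remark 4** (Comparison between the thresholds). For $\rho\le3$, arbitrary noise requires the same amplification as Gaussian noise. For $\rho>3$ it requires strictly more, since $R(c)<c$ when $c>3$. As $\rho\to\infty$, the critical factor is asymptotic to $\sqrt\rho$ for global minimizers, to $\rho$ in Theorem 2, and to $2\rho$ in Theorem 3(b).

**Corollary 2.** Let $x$ be any stationary point of $J_\rho$.

(a) If $\lambda\ge(1+2\rho)\|A^\top w\|_\infty$, then $\|A(x-\bar x)\|^2\le4\lambda\|\bar x\|_1$.

(b) Let $\bar x$ have support $S$ of size $k$. Assume the usual compatibility condition: for some $\phi>0$, $\phi\|\xi_S\|_1\le\sqrt k\|A\xi\|$ whenever $\|\xi_{S^c}\|_1\le3\|\xi_S\|_1$. If $\lambda\ge3(1+2\rho)\|A^\top w\|_\infty$, then
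$$\|A(x-\bar x)\|^2\le\frac{4\lambda^2k}{\phi^2},\qquad\|x-\bar x\|_1\le\frac{7\lambda k}{\phi^2}.$$

Here $\rho$ enters only through the choice of $\lambda$. No relation between $\rho$ and $\phi$ is required.

## 6 Proof of Theorem 2

The risks depend on $\bar x$ only through $A\bar x$. We may therefore assume that $\bar x$ has minimum $\ell_1$-norm among the vectors with this image. By linear programming duality,
$$F:=\{q\in K:\operatorname{gap}(q)=0\}$$
is then nonempty. Step 1 expresses the LASSO risk through $F$, Step 2 proves (9), and Step 3 shows that the constant is optimal.

### 6.1 Step 1: Identify the Worst-Case LASSO Risk

Let $q_t:=P_K(tA\bar x+w)$. By Fact 1, the error of the LASSO fit for the signal $t\bar x$ is $w-q_t$. The point $q_t$ minimizes $\frac12\|w-q\|^2+t\operatorname{gap}(q)$ over $K$, so
$$\tfrac12\|w-q_t\|^2+t\operatorname{gap}(q_t)\le\tfrac12\operatorname{dist}^2(w,F).$$
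Thus $\|w-q_t\|\le\operatorname{dist}(w,F)$, and every cluster point of $q_t$ as $t\to\infty$ lies in $F$. Hence $\|w-q_t\|\to\operatorname{dist}(w,F)$. Dominated convergence gives
$$\mathcal R^\star_{\rm LA}(\bar x,\sigma)=\mathbb E\operatorname{dist}^2(w,F). \tag{11}$$
The right side extends to an even convex function of $\sigma$, so it is nondecreasing for $\sigma>0$. It therefore suffices to prove (9) when $c\ge1$ and $\rho<c\le1+\rho$.

### 6.2 Step 2: Bound All Stationary Points by Gaussian Comparison

Put
$$\delta:=c-\rho\in(0,1],\qquad\mu:=\frac{c-1}{\rho}\in[0,1],\qquad\bar\eta:=\eta(\bar x),$$
and note that $(1-\mu)\rho=1-\delta$. For $x\in\mathbb R^n$, define
$$b(x):=L(x)-(1-\mu)\langle\bar\eta,h(x)\rangle+\frac\delta2\|h(x)\|^2,$$
$$X_x:=c\langle w,h(x)\rangle-b(x),\qquad Y_x:=\frac c\rho\langle w,\eta(x)\rangle-b(x).$$

Let $x$ be stationary, with $h=h(x)$ and $\eta=\eta(x)$. By (4), $\langle\eta,h\rangle\le\langle\bar\eta,h\rangle+\rho\|h\|^2$. Averaging this inequality and (6) with weights $1-\mu$ and $\mu$ gives
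$$\langle\eta,h\rangle\le\mu\langle w,\eta\rangle+(1-\mu)\langle\bar\eta,h\rangle+(1-\delta)\|h\|^2.$$
Substituting into (5), we obtain
$$\frac\delta2\|h\|^2\le\langle w,h\rangle+\mu\langle w,\eta\rangle-b(x)=\frac1cX_x+\Big(1-\frac1c\Big)Y_x. \tag{12}$$

The functions $h(\cdot)$, $\eta(\cdot)$ and $b(\cdot)$ do not depend on $w$. So $X$ and $Y$ are continuous Gaussian processes on $\mathbb R^n$ with equal means. By (4),
$$\operatorname{Var}(Y_x-Y_{x'})\le\operatorname{Var}(X_x-X_{x'}).$$
Fact 2 gives $\mathbb E\sup Y\le\mathbb E\sup X$, and (12) yields
$$\frac\delta2\,\mathcal R_\rho(\bar x,\sigma)\le\mathbb E\sup_xX_x. \tag{13}$$

Let $p:=P_F(cw)$ and $s:=1-\mu$. By (3), $L(x)\ge\langle p,h(x)\rangle$ for every $x$. Therefore
$$X_x\le\langle cw+s\bar\eta-p,h(x)\rangle-\frac\delta2\|h(x)\|^2\le\frac{\|cw+s\bar\eta-p\|^2}{2\delta}. \tag{14}$$

It remains to remove the shift $s\bar\eta$. Since $\bar\eta=P_K(\rho A\bar x)$ and $p\in F$,
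$$\langle\bar\eta,p-\bar\eta\rangle\ge\rho\langle A\bar x,p-\bar\eta\rangle=\rho\operatorname{gap}(\bar\eta)\ge0.$$
Using $\mathbb Ew=0$ and $s\in[0,1]$, we get
$$\mathbb E\|cw+s\bar\eta-p\|^2\le\mathbb E\|cw-p\|^2+(s^2-2s)\|\bar\eta\|^2\le\mathbb E\operatorname{dist}^2(cw,F).$$
Together with (11), (13) and (14), this proves (9) with $C=\delta^{-2}$.

### 6.3 Step 3: Show That the Constant Is Optimal

*(I) We have $C\ge1$.* Take $m=n=1$, $A=\lambda=1$ and $\bar x=1-\sqrt\sigma$, and let $\sigma\to0$. With probability tending to one, $|y|\le1$, and then $0$ is stationary. So $\liminf\mathcal R_\rho(\bar x,\sigma)\ge1$. On the other hand, $F=\{1\}$, and (11) gives $\mathcal R^\star_{\rm LA}(\bar x,c\sigma)=1+c^2\sigma^2\to1$.

*(II) We have $C\ge(c-\rho)_+^{-2}$.* Fix $\varepsilon\in(0,1)$ and $m$. Take $\bar x=0$, $\sigma=1$ and $\lambda=\rho(1-\varepsilon)\sqrt m$. Let the columns of $A_j$ be unit vectors that become dense in the sphere as $j\to\infty$. Here $F=K$ contains the Euclidean ball of radius $\lambda$, so for every $j$,
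$$\mathcal R^\star_{\rm LA}(0,c)\le\mathbb E(c\|w\|-\lambda)_+^2. \tag{15}$$

Put $\nu_j(u):=\min\{\|x\|_1:A_jx=u\}$. Then $\|u\|\le\nu_j(u)\le(1+o(1))\|u\|$, uniformly in $u$. Hence
$$\varphi_j(u):=\tfrac12\|w-u\|^2+\lambda\nu_j(u)-\min_v\Big(\lambda\nu_j(v)+\frac\rho2\|u-v\|^2\Big)$$
converges uniformly on bounded sets to the same expression with the Euclidean norm in place of $\nu_j$. On $\{\|u\|\ge\lambda/\rho\}$, the limit equals $\frac12\|w-u\|^2+\lambda^2/(2\rho)$.

If $\|w\|>\lambda/\rho$, then $w$ is a strict local minimizer of the limit. So for large $j$, $\varphi_j$ has local minimizers $u_j$ with $u_j\to w$. Let $x_j$ attain $\nu_j(u_j)$. Since $J_\rho(x)\ge\varphi_j(A_jx)$ with equality at $x_j$, the vector $x_j$ is a local minimizer of $J_\rho$. Fatou's lemma gives
$$\liminf_j\mathcal R_\rho(0,1)\ge\mathbb E\big[\|w\|^2\,\mathbf 1\{\|w\|>(1-\varepsilon)\sqrt m\}\big]. \tag{16}$$

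Suppose that (9) holds with a finite $C$. Combine (15) and (16), divide by $m$, and let $m\to\infty$. Since $\|w\|/\sqrt m\to1$ in $L^2$, we obtain $1\le C(c-\rho+\rho\varepsilon)_+^2$. Letting $\varepsilon\to0$ completes the proof. ∎

## 7 Proof of Theorem 3

We use two properties of $\Delta$. Fact 1 gives the dual formula
$$\Delta(w)=\min_{q\in K}\big\{\tfrac12\|w-q\|^2+\operatorname{gap}(q)\big\}. \tag{17}$$
Testing (10) at $\bar x+\varepsilon(x-\bar x)$ and using the convexity of $L$ gives, for every $x$ and $0<\varepsilon\le1$,
$$\langle w,h(x)\rangle-L(x)\le\frac\varepsilon2\|h(x)\|^2+\frac{\Delta(w)}\varepsilon. \tag{18}$$
In Steps 1 and 2, $x,z,h,g,\eta$ are as in Lemma 1.

### 7.1 Step 1: Establish the Explicit Bound and Corollary 2

Let $c=1+2\rho$. By (7), (5) and (6),
$$(1+\rho)L(x)+\rho L(z)\le cL(x)-\|\eta\|^2\le c\langle w,h+\eta\rangle-c\|h\|^2-\|\eta\|^2.$$
Since $h+\eta=(1+\rho)h-\rho g$, this reads
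$$c\|h\|^2+\|\eta\|^2\le(1+\rho)\big[\langle cw,h\rangle-L(x)\big]+\rho\big[\langle-cw,g\rangle-L(z)\big]. \tag{19}$$

By (10), the first bracket is at most $\frac12\|h\|^2+\Delta(cw)$. Let $q$ attain (17) for $-cw$, and put $d:=-cw-q$. By (3), the second bracket is at most
$$\langle d,g\rangle+\operatorname{gap}(q)\le\tfrac12\|h\|^2+\Delta(-cw)-\langle d,\eta\rangle/\rho.$$
Moreover,
$$-\langle d,\eta\rangle\le\|\eta\|^2+\tfrac14\|d\|^2\le\|\eta\|^2+\tfrac12\Delta(-cw).$$
Hence $\frac c2\|h\|^2\le(1+\rho)\Delta(cw)+\frac c2\Delta(-cw)$, which proves (a).

For Corollary 2(a), take $q=\pm cw\in K$ in (17). Part (a) then gives
$$\|h\|^2\le3\lambda\|\bar x\|_1-\langle cw,A\bar x\rangle\le4\lambda\|\bar x\|_1.$$

For Corollary 2(b), put $\beta:=3\lambda\sqrt k/(2\phi)$. For every $\xi$,
$$\pm\langle cw,A\xi\rangle-L(\bar x+\xi)\le\frac\lambda2\big(3\|\xi_S\|_1-\|\xi_{S^c}\|_1\big)-\frac\lambda6\|\xi\|_1\le\beta\|A\xi\|-\frac\lambda6\|\xi\|_1.$$
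Insert this in both brackets of (19). Using $\rho\|g\|\le\rho\|h\|+\|\eta\|$ and $\beta\|\eta\|\le\|\eta\|^2+\beta^2/4$, we get
$$c\Big(\|h\|-\frac\beta2\Big)^2+\frac{(1+\rho)\lambda}6\|x-\bar x\|_1\le\frac{(1+\rho)\beta^2}2.$$
Thus $\|h\|\le(1+\sqrt2)\beta/2$ and $\|x-\bar x\|_1\le3\beta^2/\lambda$. These imply the stated bounds.

### 7.2 Step 2: Prove Admissibility below the Threshold

Let $\rho<R(c)$. Put
$$H:=\|h\|^2,\qquad N:=\|\eta\|^2,\qquad T:=\langle\eta,h\rangle,\qquad W:=\langle w,h\rangle,$$
$$E:=\frac\varepsilon2\big(H+\|g\|^2\big)+\frac{\Delta(cw)+\Delta(-cw)}\varepsilon.$$
By (18), $L(x)\ge cW-E$ and $L(z)\ge c|\langle w,g\rangle|-E$. By (6), $-\langle w,g\rangle\ge T/\rho-W$. Combining these with (5) and (7) gives
$$(c-1)W\le T-H+E,$$
$$(c+1)W\ge H-T+\frac{N+cT}\rho-E,$$
$$\frac N\rho-T\le E.$$
Eliminating $W$ from the first two inequalities, we obtain
$$\Gamma(H,N,T):=\max\Big\{H-T+\frac{(c-1)(N+cT)}{2c\rho},\ \frac N\rho-T\Big\}\le E. \tag{20}$$

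We claim that $\Gamma>0$ on the compact set
$$\{H,N\ge0,\ \ H+N=1,\ \ T^2\le HN\}.$$
Suppose that $\Gamma\le0$ at some point of it. If $N=0$, then $T=0$ and $\Gamma=1$. So $N>0$, which forces $T>0$ and $H>0$. With $\tau:=T/H$, we have $\tau^2H\le N\le\rho\tau H$. Consequently,
$$\tau\le\rho,\qquad2c\rho(\tau-1)\ge(c-1)\tau(\tau+c).$$

If $c=1$, this gives $\rho\ge1=R(1)$. If $c>1$, it gives $\tau>1$ and $\rho\ge\max\{\tau,f(\tau)\}$, where
$$f(\tau):=\frac{(c-1)\tau(\tau+c)}{2c(\tau-1)}=\frac{c-1}{2c}\Big(\tau-1+\frac{1+c}{\tau-1}+c+2\Big).$$
The function $f$ decreases up to $\tau_0:=1+\sqrt{1+c}$ and then increases, and $f(c)=c$.

- For $c\ge3$, we have $f(\tau)\ge f(\tau_0)=R(c)$.
- For $1<c\le3$, we have $c\le\tau_0$. So either $\tau\ge c$ or $f(\tau)\ge f(c)=c$.

In every case $\rho\ge R(c)$, a contradiction. This proves the claim.

By homogeneity and (20), $\varepsilon_0(H+N)\le E$ for some $\varepsilon_0=\varepsilon_0(\rho,c)>0$. Since $\|g\|^2\le2H+2N/\rho^2$, a sufficiently small $\varepsilon=\varepsilon(\rho,c)$ lets us absorb the first term of $E$ into the left side. Hence $c$ is admissible.

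### 7.3 Step 3: Construct Bad Local Minimizers at and above the Threshold

Let $\rho\ge R(c)$ and $\tau:=\min\{c,1+\sqrt{1+c}\}$. Put $\alpha:=0$ if $\tau=c$, and $\alpha:=(c-\tau)/(c-1)$ otherwise. Then $\alpha\in[0,1)$ and $\tau=\alpha+c(1-\alpha)$. The hypothesis on $\rho$ says that $\tau(\tau+c)/\rho\le2c(1-\alpha)$. Together with $\tau\le c$, this gives, for both signs,
$$\alpha\pm c(1-\alpha)\le\tau,\qquad\alpha\pm c\Big(1-\alpha-\frac\tau\rho\Big)\le\tau-\frac{\tau^2}\rho. \tag{21}$$

*The instance.* Take $\lambda=1$, fix a sufficiently large $\Lambda=\Lambda(\rho,c)$, and let $s\downarrow0$. In $\mathbb R^3$, define
$$\bar u:=(1/s,0,0),\quad h:=(0,1,0),\quad\eta:=(\Lambda s,\tau,s),\quad u:=\bar u+h,\quad v:=u-\eta/\rho.$$
Let $e:=((\alpha+s)s,-\alpha,e_3)$, with $e_3$ chosen so that $\langle e,\eta\rangle=2\rho s$. Set $y:=u+e$, $\theta:=\eta+e$, and
$$\gamma_1:=\Lambda+\alpha+2s,\qquad\gamma_2:=\Lambda+\tau+s,\qquad\gamma_3:=\Lambda+\tau-\|\eta\|^2/\rho.$$
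Direct computation gives the following inner products.

| | $\bar u$ | $u$ | $v$ |
|---|---|---|---|
| $\theta$ | $\gamma_1-s$ | $\gamma_2$ | $\gamma_3-s$ |
| $\eta$ | $\Lambda$ | $\gamma_2-s$ | $\gamma_3$ |

Define
$$A:=[\,\bar u/\gamma_1,\ u/\gamma_2,\ v/\gamma_3\,],\quad\bar x:=(\gamma_1,0,0),\quad x:=(0,\gamma_2,0),\quad z:=(0,0,\gamma_3).$$
Then $\eta=\rho A(x-z)$ and $\theta=y-Ax+\eta$. The second entry of $A^\top\theta$ and the third entry of $A^\top\eta$ equal $1$, and all their other entries lie in $(0,1)$. So $(x,z)$ satisfies (OPT), and $\|A(x-\bar x)\|=1$.

*Strict local minimality.* By the strict inequalities for $A^\top\eta$, the inner minimizer in (2) keeps the sign pattern $(0,0,+)$ near $x$. The smooth part of $J_\rho$ is therefore locally quadratic, with Hessian $M=A^\top(I-\rho\Pi)A$, where $\Pi$ projects onto $v^\perp$. By the strict inequalities for $A^\top\theta$, there is $\varepsilon>0$ such that, for small $\xi$,
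$$J_\rho(x+\xi)-J_\rho(x)\ge\varepsilon(|\xi_1|+|\xi_3|)+\tfrac12\xi^\top M\xi.$$
Since $\|u\|\ge1/s$ and $\|\Pi u\|\le\|\eta\|/\rho=O(1)$, we have $M_{22}>0$ for small $s$. The right side is then positive for all sufficiently small $\xi\ne0$.

*Smallness of $\Delta$.* Here $w=h+e$, so
$$\langle w,\bar u\rangle=\alpha+s,\qquad\langle w,h\rangle=1-\alpha,\qquad\langle w,\eta\rangle=\tau+2\rho s.$$
Obtain $q_\pm$ from $\pm cw$ by changing the first coordinate so that $\langle q_\pm,\bar u\rangle=\Lambda+\alpha-\sqrt s$. This change has size $O(s)$. By (21), for small $s$,
$$\langle q_\pm,u\rangle=\Lambda+\alpha\pm c(1-\alpha)-\sqrt s\le\gamma_2,$$
$$\langle q_\pm,v\rangle=\Lambda+\alpha\pm c(1-\alpha-\tau/\rho)-\sqrt s+O(s)\le\gamma_3.$$
Also $\langle q_\pm,\bar u\rangle\le\gamma_1$, and all three inner products are positive because $\Lambda$ is large. Hence $q_\pm\in K$, and (17) gives
$$\Delta(\pm cw)\le O(s^2)+\sqrt s+2s\to0.$$
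The error stays equal to $1$, so $c$ is not admissible. This completes (b).

### 7.4 Step 4: Treat Global Minimizers

Write $J_\rho(x)=\frac12\|y-Ax\|^2+\Psi(x)$, so that
$$\Psi(x)=\max_z\big\{L(x)-L(z)-\tfrac\rho2\|A(x-z)\|^2\big\}.$$
The choice $z=x-(x-\bar x)/c$ gives $\Psi(x)\ge L(x)/c-\rho\|h\|^2/(2c^2)$, where $h=h(x)$. Inequality (18) with $w=0$ and $\varepsilon=\min\{1,\rho\}$ gives $\Psi(\bar x)\le\Delta(0)/\min\{1,\rho\}$. Hence $J_\rho(x)\le J_\rho(\bar x)$ implies
$$\frac{1-\rho/c^2}2\|h\|^2\le\frac{\langle cw,h\rangle-L(x)}c+\frac{\Delta(0)}{\min\{1,\rho\}}.$$
If $\rho<c^2$, apply (18) to $cw$ with $\varepsilon=(1-\rho/c^2)/2$, and use $2\Delta(0)\le\Delta(cw)+\Delta(-cw)$. This proves admissibility.

If $\rho\ge c^2$, take $m=n=1$, $A=\lambda=1$, $\bar x=0$ and $y=1/c\ge1/\rho$. Then $\Delta(\pm cw)=0$. The function $J_\rho$ is concave on $[0,1/\rho]$ and equals $\frac12(y-x)^2+\frac1{2\rho}$ for $x\ge1/\rho$. Also $J_\rho(0)=\frac1{2c^2}\ge\frac1{2\rho}$, and $J_\rho(-x)\ge J_\rho(x)$ for $x\ge0$. So $x=y\ne0$ is a global minimizer, and $c$ is not admissible. ∎

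## 8 Conclusion

We have examined the sGMC model without the restriction $\rho<1$ and found that:

(a) continuity of the path ends at $\rho=1$, and the model is NP-hard beyond that value;

(b) under Gaussian noise, the worst stationary point obeys the worst-case LASSO risk bound at noise level $(1+\rho)\sigma$, and this factor is optimal;

(c) under arbitrary noise, a comparison holds exactly when $\rho<R(c)$ for stationary points, and exactly when $\rho<c^2$ for global minimizers.

These results bound what debiasing can cost. They do not show that $\rho>1$ improves on $\rho\le1$, and they require $\lambda$ to grow with $\rho$ in the usual tuning rules. Whether crossing the boundary can lower the optimally tuned risk remains open.

## Appendix A: Known Facts

**Fact 1** (LASSO duality [16], [17]). Every minimizer $x$ of (1) satisfies $y-Ax=P_K(y)$, and
$$\min J_{\rm LA}=\max_{q\in K}\big\{\langle q,y\rangle-\tfrac12\|q\|^2\big\}=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}^2(y,K).$$

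**Fact 2** (Sudakov–Fernique [18, Thm. 2.2.3]). Let $X,Y$ be Gaussian vectors with $\mathbb EX_i=\mathbb EY_i$ and $\operatorname{Var}(Y_i-Y_j)\le\operatorname{Var}(X_i-X_j)$ for all $i,j$. Then $\mathbb E\max_iY_i\le\mathbb E\max_iX_i$. By monotone convergence along a countable dense set, the same holds for suprema of continuous Gaussian processes on $\mathbb R^n$.

**Fact 3** (Partition [19]). Given $\pi\in\mathbb Z^d$, it is NP-complete to decide whether $\langle\pi,\xi\rangle=0$ for some $\xi\in\{\pm1\}^d$.

## Appendix B: Proof of Theorem 1

**(a)** Testing the inner minimum in (2) at $z=x$ and at $z=0$ gives
$$J_\rho(x)\ge\tfrac12\|y-Ax\|^2,\qquad J_\rho(x)\ge\lambda\|x\|_1-\tfrac\rho2\|Ax\|^2.$$
The sublevel sets are therefore compact, and a minimizer exists.

Let $x$ be stationary and $u:=Ax$. Since $\eta\in K$, we have $\langle y-u,u\rangle=\langle\theta-\eta,u\rangle\ge0$, so $\|u\|\le\|y\|$. By (4), $\|\eta\|\le\rho\|u\|$. Thus
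$$\lambda\|x\|_1=\langle\theta,u\rangle\le\|y\|\|u\|-(1-\rho)\|u\|^2.$$
Maximizing over $0\le\|u\|\le\|y\|$ gives $\kappa\|y\|^2$.

**(b)** For $\rho=1$, we have $\theta=y-Az$. The first inclusion in (OPT) says that $A^\top(y-Az)$ lies in $[-\lambda,\lambda]^n$ and that $x$ is normal to this box there. The second says that
$$0\in A^\top Az+\lambda\partial\|\cdot\|_1(z)-A^\top Ax.$$
These are the KKT conditions of (8). They are necessary and sufficient because the objective is finite and convex and the constraints are linear.

**(c)** Suppose that such a path exists, and put $r(\lambda):=\rho\|A^\top Ax(\lambda)\|_\infty/\lambda$. Corollary 2(a) with $\bar x=0$ gives $r=0$ for large $\lambda$. If $r=0$, then $Ax=0$, so $\eta=0$ and $y=\theta\in K$. Hence $r>0$ for $\lambda<\|A^\top y\|_\infty$. By continuity, $0<r<1$ on some open interval.

On this interval, $z=0$ is an inner minimizer at $tx$ for all $t$ near $1$. So $J_\rho(tx)$ is locally quadratic in $t$, with leading coefficient $(1-\rho)\|Ax\|^2/2$. For $\rho>1$, this contradicts local minimality. For $\rho=1$, we have $\theta=y$ and $x\ne0$. This forces $\lambda=\|A^\top y\|_\infty$, which cannot hold on an interval.

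**(d)** Apply Fact 1 first to the inner problem of (2), and then to the minimization over $x$. This gives
$$\min J_\rho=\tfrac12\|y\|^2-\max_{q\in K}\Phi(q),\qquad\Phi(q):=\tfrac12\operatorname{dist}^2(y+q,K)-\frac{\|q\|^2}{2\rho}. \tag{22}$$

Given $\pi\in\mathbb Z^d$, let
$$Q:=\{\xi\in[-1,1]^d:2|\langle\pi,\xi\rangle|\le1\},\qquad D:=\max_{\xi\in Q}\|\xi\|^2.$$
Then $D\le d$, with equality exactly when the partition instance is solvable.

Put $\ell:=\rho(d+1)$ and $\omega:=1-1/\rho\in(0,1)$. In $\mathbb R^2\times\mathbb R^d$, define
$$p_1:=(\ell+1,1,0),\qquad p_2:=(\ell,0,0),\qquad a:=(\ell,d-2\ell,0),\qquad y:=p_1+a.$$
Write points uniquely as $q=sp_1+tp_2+(0,0,\xi)$. Take $\lambda=1$, and let the columns of $A$ represent the $2d+4$ linear forms
$$s\pm t,\qquad s\pm\xi_i\ \ (1\le i\le d),\qquad s\pm2\langle\pi,\xi\rangle.$$
These data are rational and of polynomial size. The set $K$ is the convex hull of $\pm p_1$ and the points $(\pm\ell,0,\xi)$ with $\xi\in Q$.

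Since $p_1\in K$,
$$\Phi(q)\le\tilde\Phi(q):=\tfrac12\|a+q\|^2-\frac{\|q\|^2}{2\rho}=\tfrac12\|a\|^2+\langle a,q\rangle+\frac\omega2\|q\|^2.$$
The function $\tilde\Phi$ is convex. We have $\langle a,p_1\rangle\ge0$, $\langle a,p_2\rangle\ge0$, and
$$\tilde\Phi(p_1)-\tilde\Phi(p_2)=d-\ell+\omega(\ell+1)=\omega-1<0.$$
Hence $\tilde\Phi$ is maximized over $K$ at $q^*=(\ell,0,\xi^*)$, where $\xi^*\in Q$ and $\|\xi^*\|^2=D$.

The vector $a+q^*=(2\ell,d-2\ell,\xi^*)$ has inner product $2\ell^2+d$ with $p_1$. Its inner product with each of the other listed points is at most $2\ell^2+D$. It is therefore normal to $K$ at $p_1$. This gives $P_K(y+q^*)=p_1$, and so $\Phi(q^*)=\tilde\Phi(q^*)$. By (22),
$$\min J_\rho=\tfrac12\|y\|^2-\tilde\Phi(p_2)-\frac{\omega D}2.$$
This value is at most $\frac12\|y\|^2-\tilde\Phi(p_2)-\omega d/2$ if and only if $D=d$. Fact 3 completes the proof. ∎
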